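# Forecasting the Size of Reformulated Grammar Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GRAMMAR constraint can be replaced by a REGULAR constraint, but the automaton may be exponentially large. We ask whether its size can be learned more cheaply than by building it. Katsirelos, Narodytska and Walsh proposed a quadratic time algorithm to count the states of the NFA in their reformulation. We show that this algorithm is incorrect. The count is #P-complete for one fixed grammar, although it has a fully polynomial randomized approximation scheme for all grammars. We then consider the minimal DFA. For unambiguous grammars, a randomized algorithm builds it, or reports that it has more than $B$ states, in time $B$ times a polynomial. Under the randomized strong exponential time hypothesis, the exponent of $B$ is optimal, even for telling $B$ states from any fixed power of $B$. If a string may have two parse trees, it is NP-hard to tell a linear number of states from an exponential number.

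## 1 Introduction

Rules for rosters and other sequences are often easiest to write as a grammar, and fastest to propagate as an automaton. Katsirelos, Narodytska and Walsh [14] therefore convert a GRAMMAR constraint into an NFA, which they determinize and minimize. Since the result can be huge, they also give a test to run beforehand. That test concerns the intermediate NFA, whose size may be exponentially far from that of the final DFA. Can we forecast the size of the final automaton in much less time than it takes to produce it?

We make three contributions. First, we revisit the intermediate NFA. The exact counting algorithm of [14] can err by an exponential factor. No polynomial algorithm can replace it unless FP = #P, but randomized approximation is possible. Second, we build the minimal DFA of a constraint with an unambiguous grammar directly, in randomized polynomial time per state. Third, and this is our main result, we prove that even a crude forecast cannot be substantially faster than this construction, assuming the randomized strong exponential time hypothesis. This holds for a single unambiguous grammar, with the domains as input. When an unambiguous grammar is part of the input, it is also NP-hard to tell whether $n$ Boolean variables need at most $2^{n^\varepsilon}$ states or at least $2^{n-n^\varepsilon}$.

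## 2 Background

Grammars are context-free and in Chomsky normal form. We write $[a]$ for a non-terminal whose only production is $[a]\to a$. A production $A\to aY$ abbreviates $A\to[a]Y$, and $A\to aYb$ abbreviates $A\to[a]Y_b$ together with $Y_b\to Y[b]$. A grammar is *right-linear* if its productions can be written as $A\to aY$ or $A\to a$. It is *unambiguous* if no string has two parse trees. The languages of deterministic pushdown automata are closed under complement and have unambiguous grammars [9]. We ignore the empty string, and logarithms are to base 2.

Consider a constraint $\mathcal C=\text{GRAMMAR}([X_1,\dots,X_n],G)$ with domains $D_1,\dots,D_n$ contained in the alphabet $\Sigma$ of $G$ [16, 20]. Its *solutions* are the strings of $D_1\cdots D_n$ generated by $G$. We put $|\mathcal C|=n|G|$. The domains are *full* if they all equal $\Sigma$. A REGULAR constraint uses an automaton in place of the grammar [15].

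The reformulation of [14] starts from an acyclic grammar $G_a$ of size $O(n^3|G|)$. Its terminal $a_i$ stands for the letter $a$ at position $i$. Its non-terminal $A_{i,j}$ stands for $A$ covering $j$ positions from position $i$ onwards. Only symbols and productions used in the derivation of some solution are kept.

The initial *stack* is $\langle S_{1,n}\rangle$, where $S$ is the start symbol. A step either replaces a non-terminal on top by the right hand side of one of its productions, or reads and removes a terminal on top. The reachable stacks are the states of an NFA with $\varepsilon$-transitions. We write $\mathrm{stacks}(\mathcal C)$ for their number.

The *residual* $R(u)$ of a string $u$ is the set of all $v$ such that $uv$ is a solution. The minimal DFA for the solutions, without a rejecting sink, has one state for each non-empty residual. We write $\mathrm{dfa}(\mathcal C)$ for their number. This automaton is *layered*: the state of $u$ lies in layer $|u|$.

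We use the strong exponential time hypothesis (SETH) [10] for bounded-error randomized algorithms. By the sparsification lemma [11], it can be stated as follows. For each $\varepsilon>0$ there are $k$ and $\Delta$ such that no such algorithm decides satisfiability of $k$-CNF formulas with $m$ variables and at most $\Delta m$ clauses in time $O(2^{(1-\varepsilon)m})$.

## 3 The size of the NFA

### 3.1 Stack graphs

For each symbol $v$, Algorithm 3 of [14] builds a *stack graph* $G_v$. It has an edge from $w$ to $w'$ when $w'$ lies directly below $w$ in some stack with $v$ on top. Theorem 2 of [14] asserts a bijection between these stacks and the paths of $G_v$. Every stack does give a path. However, a path can combine pieces of different stacks.

**Example 1.** Take full domains, $n=2k+1$, and the grammar
$$S\to P[a]\mid Q[b],\qquad P\to[e][c]\mid P'[c],\qquad P'\to P[a],$$
$$Q\to[e][c]\mid Q'[c],\qquad Q'\to Q[b].$$
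The only solutions are $e(ca)^k$ and $e(cb)^k$. Each has one parse tree, so there are $O(n)$ stacks. Exactly two have $v=[e]_{1,1}$ on top. Omitting positions, they are
$$\langle[e],[c],[a],\dots,[c],[a]\rangle\quad\text{and}\quad\langle[e],[c],[b],\dots,[c],[b]\rangle.$$
They share all the symbols $[c]_{2i,1}$. A path in $G_v$ can choose between $[a]$ and $[b]$ after each of these, so $G_v$ has $2^k$ maximal paths.

The example does not affect the correctness of the reformulation, or the upper bound that [14] derives from its Theorem 1. That theorem can be restated as follows.

**Lemma 1.** *In polynomial time we can construct an NFA that accepts exactly the non-empty reachable stacks, read from bottom to top.*

*Proof.* The states are the symbols of $G_a$ and one accepting state. The initial state is $S_{1,n}$. A production $v\to ww'$ gives a transition from $v$ to $w$ labelled $w'$, and an $\varepsilon$-transition from $v$ to $w'$. A production $v\to a_i$ gives an $\varepsilon$-transition from $v$ to $a_i$. Every symbol $v$ also has a transition labelled $v$ to the accepting state.

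If $\langle v,\gamma\rangle$ is reachable and $v\to ww'$, then $\langle w,w',\gamma\rangle$ is reachable. So is $\langle w',\gamma\rangle$, because $w$ derives some string. Terminal productions are similar. By induction, every accepted stack is reachable.

Conversely, a stack in a leftmost derivation consists of the current node of the parse tree and the right children left pending on the path from the root. This path gives an accepting run. ∎

### 3.2 Exact counting

Let $G_1$ be the grammar
$$S\to 0S\mid 1S\mid{\circ}S\mid{\bullet}A,\qquad A\to 0A0\mid 1A1\mid{\circ}E,\qquad E\to 0E\mid 1E\mid{\circ}E\mid\#.$$
The alternatives of each non-terminal begin with different letters, so $G_1$ is unambiguous.

**Theorem 1.** *Computing $\mathrm{stacks}(\mathcal C)$ is #P-complete under Turing reductions, even when the grammar is $G_1$ and only the domains vary. Under SETH, for no $\varepsilon>0$ can it be computed in time $\mathrm{stacks}(\mathcal C)^{1-\varepsilon}|\mathcal C|^{O(1)}$.*

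*Proof.* A stack has at most $n$ symbols, so Lemma 1 gives membership in #P.

For hardness, we count the models of a DNF formula $\varphi$, which is #P-hard [22]. Suppose $\varphi$ has $m$ variables and $M$ terms, none contradictory. The constraint $\mathcal C_t$, for $t=1,2$, begins with one block for each term. A block has one position with domain $\{\circ,\bullet\}$, followed by $m$ positions whose domains are the values that the term allows for the variables. After the blocks come $t$ positions with domain $\{\circ\}$, one with domain $\{\#\}$, and $m$ with domain $\{0,1\}$.

A string over these domains is a solution iff exactly one block starts with $\bullet$ and the last $m$ bits are the reverse of the bits $x$ of that block. The possible strings $x$ are the models of $\varphi$.

Let $\ell=M(m+1)+1$. Inserting $\circ$ after position $\ell$ is a bijection from the solutions of $\mathcal C_1$ to those of $\mathcal C_2$. It adds one use of $E\to{\circ}E$ to the derivation. The *level* of a stack is the number of letters read so far, which the stack determines. We compare the stacks level by level.

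- Below level $\ell$, the stacks of $\mathcal C_2$ are those of $\mathcal C_1$ after lengthening the symbol that covers $\#$ and shifting the symbols to its right.
- Above level $\ell$, the stacks of $\mathcal C_2$ are those of $\mathcal C_1$ at level $\ell$ or above, shifted by one position.
- At level $\ell$, the stacks of $\mathcal C_2$ are $\langle E,\gamma_x\rangle$, $\langle[\circ],E,\gamma_x\rangle$ and $\langle\circ,E,\gamma_x\rangle$. Here $x$ is a model, $\gamma_x=[x_m],\dots,[x_1]$, and the omitted positions do not depend on the chosen block.

The first two correspondences are bijections. Hence $\mathrm{stacks}(\mathcal C_2)-\mathrm{stacks}(\mathcal C_1)$ is three times the number of models.

Finally, every stack consists of at most two symbols on top of a suffix of some $\gamma_x$. There are therefore at most $2^m n^{O(1)}$ stacks. Taking $\varphi$ to be the negation of a $k$-CNF formula gives the second claim. ∎

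For the NFA after $\varepsilon$-closure, [14] counts only the stacks whose top derives a terminal in one step. The same proof applies to this count, with the factor three replaced by one.

### 3.3 Approximate counting

A fully polynomial randomized approximation scheme (FPRAS) returns, with probability at least $3/4$, an estimate with relative error at most $\varepsilon$. Its running time is polynomial in the input size and $1/\varepsilon$.

**Theorem 2.** *There is an FPRAS for $\mathrm{stacks}(\mathcal C)$, for arbitrary grammars and domains.*

*Proof.* Arenas et al. [5] give an FPRAS for the number of strings of a given length, written in unary, that a given NFA accepts. Encode the symbols in Lemma 1 by binary strings of equal length, and apply their scheme to each stack height from 1 to $n$. Taking medians of repeated runs lowers each failure probability to $1/(4n)$. Sum the estimates, and add one for the empty stack. ∎

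## 4 Building the minimal DFA

Even an exact count of the stacks can give the wrong advice.

**Example 2.** With full domains, the unambiguous grammar $S\to S[0]\mid S[1]\mid 0\mid 1$ has $2^{n-1}$ stacks with $S_{1,1}$ on top. Every string is a solution, so the minimal DFA has $n+1$ states.

For unambiguous grammars we can bypass the NFA. We adapt two methods from work on decision diagrams: depth-first construction with equivalence tests [17], and random fingerprints [7]. Both will use the standard weighted form of the CYK algorithm.

**Lemma 2.** *Let $G$ be unambiguous, and let $\mathcal A$ be a layered DFA with $s$ states and integer weights on its transitions. Give a string the product of the weights along its run. The total weight of the solutions accepted by $\mathcal A$ can be computed with $O(s^3|G|)$ arithmetic operations.*

*Proof.* Delete the transitions that violate the domains. Let $I(q,A,q')$ be the total weight of the strings leading from $q$ to $q'$, each counted once per parse tree with root $A$. For adjacent layers, this is the sum of the weights of the transitions from $q$ to $q'$ on letters $a$ with $A\to a$. Otherwise
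$$I(q,A,q')=\sum_{A\to YZ}\ \sum_{q''}I(q,Y,q'')\,I(q'',Z,q'),$$
where $q''$ ranges over the states in the layers strictly between. Each solution has one parse tree. The answer is thus the sum of $I(q_0,S,q')$ over the accepting states $q'$ in layer $n$, where $q_0$ is the initial state. ∎

**Theorem 3.** *Given a constraint $\mathcal C$ with an unambiguous grammar and an integer $B\ge1$, we can output the minimal DFA if $\mathrm{dfa}(\mathcal C)\le B$, and report failure otherwise,*

*(a) deterministically, in time polynomial in $B$ and $|\mathcal C|$;*

*(b) with error probability at most $2^{-n-1}$, in time $B\,|\mathcal C|^{O(1)}$.*

*Proof.* Let $\mathcal A_u$ be the layered DFA with $n+1$ states that reads $u$ and then arbitrary letters. Lemma 2 on $\mathcal A_u$, with unit weights, gives $|R(u)|$. In particular we can detect that there is no solution, so we assume that there is one.

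(a) We describe a recursive procedure that is given $u$ with $R(u)\ne\emptyset$ and returns a finished state accepting $R(u)$. We first call it on the empty string.

For each finished state $q$ in layer $|u|$, with language $L(q)$, the procedure tests whether
$$|R(u)|=|R(u)\cap L(q)|=|L(q)|.$$
The last number is a count of paths. The middle one is given by Lemma 2 on the automaton that reads $u$ and continues from $q$. The test succeeds iff $R(u)=L(q)$, and then we return $q$.

If no test succeeds, we open a new state. It is accepting if $|u|=n$. Otherwise we obtain its transitions by recursive calls on all $ua$ with $R(ua)\ne\emptyset$. The state is then finished and returned.

When a call starts, all unfinished states lie in earlier layers. Hence no residual is opened twice. We stop as soon as $B+1$ states have been opened. There are $O(B|\Sigma|)$ calls, each making at most $B$ tests on automata with at most $B+n$ states.

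(b) There are at most $U=(n+1)|\Sigma|^n+1$ residuals, including the empty one. Let $K$ be the least power of two that is at least $2^nnU^2$. For each position $i$ and letter $a$, choose $r_{i,a}$ independently and uniformly from $\{1,\dots,K\}$. Define
$$F(u)=\sum_{v\in R(u)}\ \prod_{i=1}^{|v|} r_{|u|+i,\,v_i}.$$
Lemma 2 on $\mathcal A_u$, with weight 1 along $u$ and weights $r_{i,a}$ afterwards, computes $F(u)$ in polynomial time.

Different residuals give different polynomials in the $r_{i,a}$, of degree at most $n$. By the Schwartz–Zippel lemma [19], two such polynomials agree at our point with probability at most $n/K$. So, except with probability $\binom U2 n/K\le2^{-n-1}$, the value $F(u)$ identifies $R(u)$ for all $u$, and is zero only for the empty residual.

We now search breadth first, keeping one string for each non-zero fingerprint in a search tree. Expanding a state takes $|\Sigma|$ fingerprints. We stop on finding $B+1$ states. ∎

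Restrictions on the start and length of a production just delete terms from the recurrence in Lemma 2. Theorem 3 therefore covers the shift scheduling grammar of [14], which is unambiguous. The assumption of unambiguity cannot be relaxed to two parse trees.

**Theorem 4.** *There is a fixed grammar, with at most two parse trees per string, for which it is NP-hard to distinguish $\mathrm{dfa}(\mathcal C)=n+1$ from $\mathrm{dfa}(\mathcal C)\ge2^{n/3}$.*

*Proof.* We use the classical device of checking alternate pairs of blocks [9]. Consider strings
$$u_1\#u_2\#\cdots u_M\#\diamond z\diamond z',$$
where $z$ and $z'$ consist of bits, and the $u_j$ consist of bits that may carry a mark. Blocks are compared ignoring marks. The language $L_1$ requires that every $u_j$ contains a mark, that $u_{j+1}$ is the reverse of $u_j$ for odd $j<M$, and that $z'$ is the reverse of $z$. The language $L_2$ requires that $u_{j+1}$ is the reverse of $u_j$ for even $j<M$.

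Both languages are accepted by deterministic pushdown automata, so their complements have unambiguous grammars. Our grammar is the union of these two grammars. It generates the complement of $L_1\cap L_2$.

Take a CNF formula with $m$ variables and $M$ clauses. Block $u_j$ has one position for each variable, in increasing order for odd $j$ and decreasing order for even $j$. Each of these domains contains both bits, and a bit is marked iff that value satisfies clause $j$. Separators have singleton domains. Both $z$ and $z'$ consist of $t=M(m+1)+2$ free bits, so $n=3t$.

A string over these domains lies in $L_1\cap L_2$ iff all its blocks spell the same model and $z'$ is the reverse of $z$. If there is no model, every string over the domains is a solution, and there are $n+1$ states. Otherwise, fix blocks that spell a model. The residual after $z$ excludes only the reverse of $z$, so there are at least $2^t$ non-empty residuals. ∎

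## 5 Forecasting the minimal DFA

Theorem 3 tests whether a budget $B$ suffices by spending it. We now show that, under SETH, this is essentially unavoidable. The proof of Theorem 4 is of no use here, since Lemma 2 decides whether every string is a solution. Instead we give each candidate solution of a hard problem many tests, and make the automaton remember one extra bit for each test passed.

### 5.1 From tests to constraints

Let $p$ be a prime and $h,d\ge1$. A *test system* consists of predicates $T_0,\dots,T_{p-1}$ on strings $x\in\{0,1\}^h$. Each $T_j$ is given by $d$ affine forms in $x$ over $\mathbb F_p$ and a table of their accepted values. By keeping partial sums, a layered DFA with at most $p^d$ states per layer can evaluate $T_j$, reading $x$ in either direction. The *score* $\mu$ of the system is the largest number of tests passed by a single $x$.

We consider two classes of constraints, both with unambiguous grammars.

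- In class $\mathcal R$, the input is an unambiguous right-linear grammar over $\{0,1\}$, and the domains are full. Stacks then have height at most two, so the NFA of [14] has polynomial size.
- In class $\mathcal F$, the input is the list of domains. The grammar is a fixed grammar $G_2$, defined in the next proof. Its language is accepted by a deterministic pushdown automaton that never pushes after its first pop.

**Lemma 3.** *From a test system we can construct, in time polynomial in $h$ and $p^d$, a constraint in $\mathcal R$ with $n=h+p+\lceil\log p\rceil$ and a constraint in $\mathcal F$ with $p\le n=O(h^2p^{2d+2})$. Both satisfy*
$$2^\mu-1\ \le\ \mathrm{dfa}(\mathcal C)\ \le\ p\,(n+1)\,2^{h+\mu}.$$

*Proof.* In both constraints, the solutions encode the triples $(x,z,j)$ such that $z=z_0\cdots z_{p-1}$ is a string of bits, $x$ passes $T_j$, and $z_j=1$. A solution spells first $x$, then $z$, then a code for $j$. All other positions are fixed.

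*Class $\mathcal R$.* The code for $j$ is its binary expansion on $\lceil\log p\rceil$ bits. For each $j$, a layered DFA evaluates $T_j$, checks $z_j$ and checks the code. These $p$ automata have disjoint languages, so their union gives an unambiguous right-linear grammar.

*Class $\mathcal F$.* We write the tests into the domains as a program. Put $y=xz$ and $g=h+p$. For each $j$, take a complete layered DFA that reads $y$ from right to left and accepts iff $z_j=1$ and $x$ passes $T_j$. It needs two states per layer on $z$, and $p^d+1$ on $x$. Together these automata have $\lambda=O(hp^{d+1})$ states, and $g\le\lambda$.

Number the states from 1 to $\lambda$ so that all transitions go forward. If state $i$ has successors $i+e_0$ and $i+e_1$ on the bits 0 and 1, its *instruction* is
$$J_i=0\,a^{\lambda-e_0}\,1\,a^{\lambda-e_1}.$$
In a last layer, $J_i$ is $\top$ for an accepting state and $\bot$ for a rejecting state. The domains allow exactly the strings
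$$a^\lambda y_1\,a^\lambda y_2\cdots a^\lambda y_g\ \#\ s_1J_1\,s_2J_2\cdots s_\lambda J_\lambda.$$
Here the separator $s_i$ has domain $\{\circ,\bullet\}$ if $i$ is one of the $p$ initial states, and $\{\circ\}$ otherwise. Thus $p\le n=O(\lambda^2)$.

The following deterministic pushdown automaton does not depend on the tests. It pushes everything before $\#$, skips to the first $\bullet$, and executes the instruction that follows. It executes an instruction other than $\top$ and $\bot$ in three steps.

1. It pops a bit $b$.
2. It pops one $a$ for each letter in the run of $a$'s that follows $b$ in the instruction.
3. It pops one $a$ at each later separator. As soon as the top of the stack is no longer $a$, it executes the instruction after that separator.

It accepts iff it executes $\top$ and the string contains exactly one $\bullet$. It rejects if a step is impossible. Let $G_2$ be an unambiguous grammar for its language.

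On our strings, step 2 leaves $e_b$ letters $a$ on top, so step 3 moves from $J_i$ to $J_{i+e_b}$. The machine therefore simulates the automaton selected by $\bullet$ on $y_g,\dots,y_1$. The position of $\bullet$ is the code for $j$.

*The bounds.* Fix an $x$ that passes $\mu$ tests. The residual after $x$ and $z$ determines the set of passed tests $T_j$ with $z_j=1$. All $2^\mu-1$ non-empty sets occur, which gives the lower bound.

For the upper bound, consider the prefixes of one length that have non-empty residuals. If they do not contain all of $x$, there are at most $2^h$ of them. Otherwise, changing $z_j$ for a test that $x$ fails leaves the residual unchanged. The residual is thus determined by $x$, at most $\mu$ bits of $z$, and a prefix of one of the $p$ codes. Each of the $n+1$ layers has at most $p\,2^{h+\mu}$ states. ∎

### 5.2 Forecasts in polynomial time

**Theorem 5.** *Let $0<\varepsilon<1/5$. It is NP-hard to distinguish $\mathrm{dfa}(\mathcal C)\le2^{n^\varepsilon}$*

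*(a) from $\mathrm{dfa}(\mathcal C)\ge2^{n-n^\varepsilon}$, in the class $\mathcal R$ of unambiguous right-linear grammars;*

*(b) from $\mathrm{dfa}(\mathcal C)\ge2^{n^{1/5}}$, in the class $\mathcal F$ with the fixed grammar $G_2$.*

*Proof.* We reduce from positive 1-in-3 satisfiability [18]. An instance consists of affine forms $\ell_0,\dots,\ell_{M-1}$ in $h$ Boolean variables, each a sum of three variables minus one. The question is whether all the forms can vanish together. Put $m=h+M$, which we may assume is large. Fix an integer $c>2/\varepsilon$ and find a prime $p$ between $m^c$ and $2m^c$. Let $T_j$ be the test
$$\sum_{e=0}^{M-1}\ell_e(x)\,j^e=0\quad\text{in }\mathbb F_p.$$
This is a test system with $d=1$.

A solution of the instance passes all the tests, so then $\mu=p$. If there is no solution, then for each $x$ some $\ell_e(x)$ lies in $\{-1,1,2\}$. The left hand side is then a non-zero polynomial in $j$ of degree less than $M$, so $\mu<M$.

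Apply Lemma 3. If there is no solution, then in both classes
$$\mathrm{dfa}(\mathcal C)\le2^{m+O(\log m)}\le2^{n^\varepsilon},$$
because $n^\varepsilon\ge p^\varepsilon\ge m^2$. If there is a solution, then $\mathrm{dfa}(\mathcal C)\ge2^{p-1}$. In $\mathcal R$, we have $p-1=n-h-\lceil\log p\rceil-1\ge n-n^\varepsilon$. In $\mathcal F$, we have $n=O(h^2p^4)=o(p^5)$, so $p-1\ge n^{1/5}$. ∎

A minimal DFA on $n$ Boolean variables has fewer than $2^{n+1}$ states, so the gap in (a) is almost the whole possible range.

### 5.3 Forecasts faster than construction

To match Theorem 3, a candidate must be barely longer than a truth assignment. We achieve this with the Merlin–Arthur protocol of Aaronson and Wigderson [1], in the streaming form of [8]. Abboud, Rubinstein and Williams [2] introduced the use of this protocol to derive gaps from SETH.

**Theorem 6.** *Assume randomized SETH, and let $0<\varepsilon<1$ and $c\ge1$. No bounded-error algorithm, given $\mathcal C$ and $B$, distinguishes*
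$$\mathrm{dfa}(\mathcal C)\le B\qquad\text{from}\qquad\mathrm{dfa}(\mathcal C)>2^{(\log B)^c}$$
*in time $O(B^{1-\varepsilon}|\mathcal C|^c)$. This holds for each of the classes $\mathcal R$ and $\mathcal F$.*

*Proof.* We may take $c$ to be an integer. Fix $k$ and $\Delta$, and let $\varphi$ be a $k$-CNF formula with $m$ variables and at most $\Delta m$ clauses, where $m$ is large. By repeating clauses, arrange them in an $r\times r$ array with $r=O(\sqrt m)$. Find a prime $p$ between $m^{c+1}$ and $2m^{c+1}$. Then $p>\max(k,r)$.

Let $\xi$ be a truth assignment. For each column $\sigma$, let $f_\sigma\in\mathbb F_p[Y]$ be the polynomial of degree less than $r$ such that $f_\sigma(\rho)$ is the number of true literals in clause $(\rho,\sigma)$, for $\rho=1,\dots,r$. By Lagrange interpolation, each value $f_\sigma(j)$ is an affine form in $\xi$. Put
$$P_\xi(Y)=\sum_{\sigma=1}^r\ \prod_{t=1}^k\bigl(t-f_\sigma(Y)\bigr),\qquad V(Y)=\prod_{\rho=1}^r(Y-\rho).$$
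The degree of $P_\xi$ is less than $kr$. Its value at $\rho$ is $k!$ times the number of false clauses in row $\rho$. Since $p>\max(k,r)$, this value is zero iff the row has no false clause. Hence $\xi$ is a model iff $V$ divides $P_\xi$.

A candidate $x$ consists of $\xi$ and the coefficients of a polynomial $H$ of degree less than $kr$. Each coefficient is written on $\lceil\log p\rceil$ bits and read modulo $p$. Thus
$$h=m+kr\lceil\log p\rceil=m+o(m).$$
Let $T_j$ be the test
$$P_\xi(j)=V(j)\,H(j).$$
It depends only on the affine forms $f_1(j),\dots,f_r(j)$ and $H(j)$. We therefore have a test system with $d=r+1$, and $p^d=2^{o(m)}$.

If $\xi$ is a model, then with $H=P_\xi/V$ it passes every test, so $\mu=p$. If there is no model, then for every candidate $P_\xi-VH$ is non-zero and has degree less than $(k+1)r$. In that case $\mu<(k+1)r$.

Lemma 3 produces a constraint of either class in time $2^{o(m)}$. In particular $|\mathcal C|=2^{o(m)}$. Set
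$$B=p\,(n+1)\,2^{h+(k+1)r}=2^{m+o(m)}.$$
If $\varphi$ is unsatisfiable, then $\mathrm{dfa}(\mathcal C)\le B$. If it is satisfiable, then $\mathrm{dfa}(\mathcal C)\ge2^p-1>2^{(\log B)^c}$, since $p\ge m^{c+1}$.

The supposed algorithm would decide $\varphi$ in time $2^{(1-\varepsilon)m+o(m)}=O(2^{(1-\varepsilon/2)m})$. As $k$ and $\Delta$ were arbitrary, this contradicts SETH. ∎

## 6 Other related work

Katsirelos, Maneth, Narodytska and Walsh [13] showed that propagation for deterministic and unambiguous grammars remains as hard as general context-free parsing. Theorems 3 and 4 show that unambiguity does matter for reformulation. Amarilli et al. [3] found a similar boundary for computing the probability that a random string belongs to a language. That problem is tractable for unambiguous context-free languages and can be #P-hard for a union of two.

Counting the strings of a given length accepted by an NFA is #P-complete [12]. Theorem 1 realizes the usual reduction from DNF formulas in the stacks of one grammar. Theorem 2 is a direct application of [5].

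The closest predecessor of Theorem 3 is due to Savický and Wegener [17], who convert free binary decision diagrams into ordered ones in time polynomial in the input and output. Testing equivalence by counting appears in the work of Stearns and Hunt [21]. Part (a) could also be obtained by combining such tests with Angluin's learning algorithm [4].

The closest predecessor of Section 5 is the work of Baburin and Cotterell [6], who show that forecasting the cost of determinizing a general NFA is PSPACE-hard. Our lower bounds in class $\mathcal R$ apply to automata that are both acyclic and unambiguous, where equivalence is decidable in polynomial time. We are not aware of an earlier lower bound on such forecasts that matches the cost of construction.

## 7 Conclusions

We have studied what can be known about the reformulation of a GRAMMAR constraint before carrying it out. The size of the intermediate NFA is #P-hard to compute but can be approximated efficiently. For unambiguous grammars, the minimal DFA can be built in randomized polynomial time per state. Under randomized SETH, no forecast improves the exponent of the budget, even if it may err by any fixed power. In the worst case, a modeller can therefore do little better than to start the construction and stop when the budget runs out.

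Two questions remain. We do not know whether the linear dependence on $B$ in Theorem 3 can be achieved deterministically. Nor do we know whether a fixed unambiguous grammar admits the full gap of Theorem 5(a).
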